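# Exact Penalty and Signal Thresholds for the Concordance and Value Information Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which covariates should enter a treatment rule is a basic task in personalized medicine. The value and concordance information criteria (VIC and CIC) of Shi, Song and Lu are known to do so consistently in ultrahigh dimension, if the true model is fixed and the penalty per variable has larger order than $n^{1/3}\log^{2/3}p$ and $\log p\log n$, respectively. We extend consistency to growing true models, vanishing coefficients and candidate models of size nearly $n/\log p$, and we remove the factor $\log n$. For a class of designs containing all well-conditioned Gaussian ones, we find the minimal penalty of each criterion with its exact constant. For bounded true models we determine the whole range of consistent penalties. It follows that CIC can select coefficients of order $(\log p/n)^{1/2}$, whereas VIC with exhaustive search fails below the order $(\log p/n)^{1/3}$ for every penalty.

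## 1. Introduction

Patients with the same diagnosis often respond differently to the same treatment. Personalized medicine exploits this through a treatment regime, which chooses the treatment from baseline covariates. A good regime can be estimated by modeling the outcome or the treatment contrast (Murphy (2003), Qian and Murphy (2011)), by maximizing an estimated value function (Zhang et al. (2012)), or by maximizing an estimated concordance function (Fan et al. (2017)). When the number $p$ of covariates is large, one must also decide which of them the regime should use.

Shi, Song and Lu (2021), henceforth SSL, introduced VIC and CIC for this purpose. Each subtracts a penalty $\kappa_n$ per variable from $n$ times an empirical objective. Their Theorems 3.3 and 3.4 concern a fixed true model with fixed coefficients, estimated at a rate $R_n$, and candidates of size at most $s_n$, where $s_n^2\log p\log n=o(n)$. They prove that VIC and CIC are consistent if $\kappa_n=o(n)$ and, respectively,
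$$\kappa_n\gg nR_n^2+\sqrt{nR_n}+n^{1/3}\log^{2/3}p,\qquad \kappa_n\gg nR_n^2+\log p\log n. \tag{1.1}$$
These conditions are only sufficient, so the theoretical comparison of the criteria in SSL is a comparison of upper bounds.

Related work on discontinuous objectives mostly concerns estimation and prediction. Mbakop and Tabord-Meehan (2021) prove oracle inequalities for penalized welfare maximization, and Mukherjee, Banerjee and Ritov (2021) obtain rates for the maximum score estimator. Chen and Lee (2021) bound the size of the model chosen by penalized classification, with a penalty of order $\{n\log(p\vee n)\}^{1/2}$ on our scale. Fan et al. (2020) expand rank estimators in increasing dimension; their normal approximation needs the dimension to be $o(n^{1/5})$. For least squares and likelihoods, penalties of order $\log p$ are well understood (Foster and George (1994), Chen and Chen (2008), Fan and Zhou (2016)); see Tang et al. (2023) for single index models and Sardy, van Cutsem and van de Geer (2026) for pivotal calibration. The notion of a minimal penalty comes from Birgé and Massart (2007). We know of no earlier exact threshold for VIC or CIC.

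There are three technical difficulties. The fluctuations of the empirical value along different spurious variables are strongly correlated, so a direct union bound gives the wrong constant. Variables outside the true model may still affect the outcome through the baseline, so they are not pure noise. Finally, the concordance must be approximated to within $o(\log p)$ per added variable, even when the true model has far more than $\log p$ variables.

We make three contributions. First, Theorem 3.1 gives consistency with growing true models and weak signals. It removes the factor $\log n$ in (1.1) and requires only $s_n\log p\le n^{a_0}$ for some $a_0<1$.

Second, Theorem 3.2 gives explicit minimal penalties $\kappa_V^*\asymp n^{1/3}\log^{2/3}p$ and $\kappa_C^*\asymp\log p$, without any sparsity assumption on the baseline or the propensity score.

Third, Theorem 3.3 identifies both ends of the interval of successful penalties. This yields exact signal thresholds and proves that CIC succeeds in a range where VIC cannot.

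Section 2 defines the criteria, Section 3 states the theorems and Section 4 gives applications. Section 5 collects technical results and Section 6 discusses limitations. The proofs are in Sections 7 and 8.

## 2. Concordance and value information criteria

### 2.1. Setup and notation

We observe $n$ independent copies $O_i$ of $O=(Y,A,X)$, with outcome $Y$, treatment $A\in\{0,1\}$ and covariates $X\in\mathbb R^p$. The law of $O$ may depend on $n$. As in Section 3 of SSL, we assume stable treatment values, no unmeasured confounding and a known propensity score $\pi$ bounded away from 0 and 1. Then
$$W=\frac{\{A-\pi(X)\}Y}{\pi(X)\{1-\pi(X)\}}$$
is conditionally unbiased for the treatment contrast. The contrast follows a monotone index model,
$$\mathrm E(W\mid X)=Q(Z),\qquad Z=c_0+X^T\beta_0,$$
with $Q$ nondecreasing and $Q(0)=0$.

Write $|\cdot|$ for the Euclidean norm, and use superscripts for coordinates and subvectors. We normalize so that $\mathrm EX=0$ and $|\beta_0|=1$. Put $S=\mathrm{supp}(\beta_0)$, $s=|S|$ and $\beta_{\min}=\min_{j\in S}|\beta_0^j|$. The letter $K$ denotes constants that do not depend on $n$, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ are the usual Orlicz norms. A prime on a random variable denotes an independent copy, and $\mathrm E'$ integrates over that copy. "With high probability" means with probability tending to one.

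### 2.2. The two criteria

For $\theta=(c,\beta)$, the empirical value (up to a term free of $\theta$) and the empirical concordance are
$$\widehat V(\theta)=\frac1n\sum_iW_i\mathbb I(c+X_i^T\beta>0),\qquad \widehat C(\beta)=\frac1{n(n-1)}\sum_{i\ne j}(W_i-W_j)\mathbb I(X_i^T\beta>X_j^T\beta).$$
Their means $V$ and $C$ are maximized at $\theta_0=(c_0,\beta_0)$ and $\beta_0$.

Let $(\widehat F,F)$ stand for either pair, with the convention that $\theta=\beta$ and $\theta_0=\beta_0$ for the concordance. Subscripts $V$ and $C$ are dropped in statements that apply to both. For $\kappa_n\ge0$, the criterion is
$$\mathrm{IC}(\theta)=n\widehat F(\theta)-\kappa_n\|\beta\|_0 .$$
Define the regret, the angular error (with $0/0=0$) and the gain over the true model by
$$\mathcal R(\theta)=F(\theta_0)-F(\theta),\quad d(\theta)=\Big|\frac{\theta}{|\theta|}-\frac{\theta_0}{|\theta_0|}\Big|,\quad G(\theta)=n\widehat F(\theta)-\max_{\mathrm{supp}(\tilde\beta)\subseteq S}n\widehat F(\tilde\theta).$$

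The criterion is maximized over a possibly random candidate set $\mathcal E\subseteq\{\theta:\|\beta\|_0\le s_n\}$, such as a regularization path. It is *consistent* if, with high probability, every maximizer has $\mathrm{supp}(\beta)=S$. *Exhaustive search* means that $\mathcal E$ is the whole set.

## 3. Model selection consistency

### 3.1. Growing models and weak signals

We use the following conditions.

**(C1)** $\|W\|_{\psi_1}\le K$ and $|c_0|\le K$.

**(C2)** $p\to\infty$, $s<s_n$ and $s_n\log p\le n^{a_0}$ for a fixed $a_0\in(0,1)$.

**(C3)** $\|v^TX\|_{\psi_2}\le K|v|$ whenever $\|v\|_0\le2s_n$. For some vector $a$ with $|a|\le K$ and $a^T\beta_0=1$, the index $Z$ has a density $f(z|U)\le K$ given $U=X-aX^T\beta_0$. The functions $Q$ and $f(\cdot|U)$ are twice continuously differentiable. Put $\mu(z|U)=\mathrm E(W^2\mid Z=z,U)f(z|U)$. There is $\Xi=\Xi(U)$ with $\mathrm E\Xi^4\le K$ that bounds in absolute value, for all $z$, the functions $f$, $Qf$ and their first two $z$-derivatives, as well as $\mu$ and its first $z$-derivative.

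**(C4)** $\mathcal R(\theta)\ge d^2(\theta)/K$ whenever $\|\beta\|_0\le2s_n$.

**(C5)** With high probability, $\mathcal E$ contains a vector $\check\theta$ with $\mathrm{supp}(\check\beta)\subseteq S$, and $G(\check\theta)=o_p(\kappa_n)$.

The bound on $s_n\log p$ in (C2) follows from the growth conditions of SSL. Condition (C4) combines identifiability and curvature. Condition (C5) is automatic for exhaustive search, and for any path that visits $S$ and refits by maximizing $\widehat F$.

Condition (C3) replaces the high-level smoothness assumptions of SSL by primitive ones, and we do not claim that theirs imply it. It does cover designs that theirs exclude. Their display (9.23) bounds by $O(r)$, uniformly over models $\mathcal M$, the probability that some rule within distance $r$ of $\theta_0$ changes a patient's treatment. For standard normal covariates this probability has order $\min(1,r|\mathcal M|^{1/2})$, so that bound forces $s_n$ to be bounded.

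Set
$$u_V=n^{1/3}(s+\log p)^{2/3},\qquad u_C=\log p+s^2n^{-a_0}.$$

**THEOREM 3.1.** *Assume (C1)–(C5). There is a constant $K_1$, depending only on the constants in (C1)–(C4), such that either criterion is consistent if*
$$K_1u\le\kappa_n\le n\beta_{\min}^2/K_1 .$$

**REMARK 3.1.** Suppose that $s=o(\log p)$, $\mathrm{supp}(\check\beta)\subseteq S$ and $d(\check\theta)=O_p(R_n)$. We show in Section 7 that
$$G(\check\theta)=O_p(nR_n^2)+o_p(u). \tag{3.1}$$
Thus (C5) holds if $\kappa_n\gg nR_n^2$ and $\kappa_n\ge u/K$. Under (C1)–(C4), Theorem 3.1 therefore covers all the penalties and estimators in (1.1).

### 3.2. The minimal penalties

Exact constants require more information about the design.

**(C6)** We have $s\le p/2$. For all $v$, $\|v^TX\|_{\psi_2}\le K|v|$ and $\mathrm{Var}(v^TX)\ge|v|^2/K$. For some matrix $\Gamma$,
$$X^{S^c}=\Gamma X^S+\xi,\qquad a^{S^c}=\Gamma a^S,$$
where $\xi$ is independent of $X^S$ and either is Gaussian or has i.i.d. coordinates. The numbers $\omega$ and $\sigma^2$ below are at least $1/K$.

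The vector $X^S$ need not be Gaussian, and $(A,Y)$ may depend on every coordinate of $\xi$. Let $f(z)=\mathrm Ef(z|U)$ and define
$$h_V=Q'(0)f(0),\qquad \omega=\mathrm E\mu(0|U)=f(0)\mathrm E(W^2\mid Z=0),$$
$$h_C=2\mathrm E\{Q'(Z)f(Z)\},\qquad \sigma^2=4\mathrm E[\{W-Q(Z)\}^2f^2(Z)].$$
Let $N_j=\xi^j/\mathrm{sd}(\xi^j)$, and let $\gamma=\frac12\mathrm E|N_j-N_j'|$ be half its Gini mean difference. In the Gaussian case $\gamma=1/\sqrt\pi$. Put
$$\kappa_V^*=\frac34\Big(\frac{2\omega^2\gamma^2}{h_V}\Big)^{1/3}n^{1/3}\log^{2/3}p,\qquad \kappa_C^*=\frac{\sigma^2}{h_C}\log p. \tag{3.2}$$

**THEOREM 3.2.** *Assume (C1)–(C4) and (C6). Suppose that $s=o(\log p)$ for VIC, and that $s^2=O(n^{a_0}\log p)$ for CIC. Fix $\epsilon\in(0,1)$.*

*(i) There is a constant $K_\epsilon$ such that, under (C5), the criterion is consistent if $(1+\epsilon)\kappa^*\le\kappa_n\le n\beta_{\min}^2/K_\epsilon$.*

*(ii) If $\kappa_n\le(1-\epsilon)\kappa^*$, then with high probability no maximizer in the exhaustive search has support $S$, whatever the value of $\beta_{\min}$.*

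### 3.3. The range of consistent penalties

Let $\widehat{\mathcal K}$ be the random set of penalties for which every maximizer in the exhaustive search has support $S$. Define
$$\bar\kappa=\inf_{\|\beta\|_0<s}\frac{n\mathcal R(\theta)}{s-\|\beta\|_0}.$$

**THEOREM 3.3.** *Assume (C1)–(C4) and (C6), and let $s$ be bounded. Then $\bar\kappa\asymp n\beta_{\min}^2$. For either criterion and every $\epsilon\in(0,1)$, with high probability,*
$$[(1+\epsilon)\kappa^*,(1-\epsilon)\bar\kappa]\subseteq\widehat{\mathcal K}\subseteq[(1-\epsilon)\kappa^*,(1+\epsilon)\bar\kappa].$$
*An interval is empty if its left end exceeds its right end.*

**REMARK 3.2.** A consistent penalty exists if $\liminf\bar\kappa/\kappa^*>1$. If $\limsup\bar\kappa/\kappa^*<1$, none exists, even among data-driven choices. In particular, suppose that
$$(\log p/n)^{1/2}\ll\beta_{\min}\ll(\log p/n)^{1/3}.$$
Then exhaustive search with CIC is consistent at $\kappa_n=2\kappa_C^*$, while with VIC it fails for all penalties simultaneously.

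## 4. Applications

### 4.1. Gaussian covariates

Let $X\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/K,K]$. With $a=\Sigma\beta_0/(\beta_0^T\Sigma\beta_0)$, the vector $U$ is independent of $Z$ and the design requirements in (C6) hold. Let $Q$ be a fixed function with $Q'(0)>0$ and a continuous second derivative of polynomial growth. Then (C3) holds if, for example, $\mathrm E(W^2\mid X=x)$ and its derivative along $a$ are bounded by a fixed polynomial in finitely many coordinates.

To check (C4), write any index as $t_1Z+t_2+t_3N$, with $N$ standard normal and independent of $Z$; for the concordance, omit $t_2$. The regret is a continuous function of the direction of $(t_1,t_2,t_3)$ and of the mean and variance of $Z$. It vanishes only at the direction $(1,0,0)$, and it has positive curvature there by (5.4) below. Compactness gives (C4).

If $\Sigma=I$, $s$ is bounded and $\beta_{\min}\to0$, then (5.4) gives $\bar\kappa\sim nh\beta_{\min}^2/2$. By Theorem 3.3, the exact thresholds for $\beta_{\min}$ are
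$$\sqrt{\tfrac32}\Big(\frac{2\omega^2}{\pi h_V^4}\Big)^{1/6}\Big(\frac{\log p}n\Big)^{1/3}\ \text{ for VIC},\qquad \frac{\sigma}{h_C}\Big(\frac{2\log p}n\Big)^{1/2}\ \text{ for CIC}.$$

### 4.2. Tuning parameter selection

SSL apply CIC to penalized A-learning and sparse concordance-assisted learning, with a fixed true model that the path recovers at rate $n^{-1/2}$. By Theorem 3.1 and (3.1), any $\kappa_n$ with $\log p\ll\kappa_n\ll n$ is then consistent under (C1)–(C4).

As a numerical example, take the model of Setting 1 in their Section 6.2. There $X\sim N(0,I)$, the propensity score is $1/2$, and
$$Y=1+X^1-X^3+A(X^1+X^2)+\varepsilon,\qquad\varepsilon\sim N(0,1/4).$$
We have $Q(z)=\sqrt2z$ and $\mathrm{Var}(W\mid Z=z)=11+8\sqrt2z+8z^2$. For the inverse-weighted criteria of Section 2,
$$\kappa_V^*=\frac{3\cdot11^{2/3}}{4\sqrt\pi}\,n^{1/3}\log^{2/3}p,\qquad\kappa_C^*=\frac{82}{3\sqrt{6\pi}}\log p .$$

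## 5. Some technical results

From now on (C1)–(C4) hold, and $\ell$ denotes a power of $\log n$ that may change from line to line.

### 5.1. Local coordinates

Let $\Theta$ be the space of $\vartheta=(b,\delta)$ with $a^T\delta=0$, where $b$ is absent for the concordance. Let $\Theta_H$ be the subspace on which $\mathrm{supp}(\delta)\subseteq H$. For a parameter vector $v$, let $a^Tv$ refer to its slope part and put $\Pi v=v-(a^Tv)\theta_0\in\Theta$. Then
$$\theta_0+v=(1+a^Tv)\{\theta_0+\Pi v/(1+a^Tv)\}. \tag{5.1}$$
Hence each $\theta$ with small $d(\theta)$ is a positive multiple of exactly one $\theta_0+\vartheta$ with $\vartheta\in\Theta$, and $|\vartheta|\asymp d(\theta)$. The corresponding index is $Z+\lambda_\vartheta$, where
$$\lambda_\vartheta=b+X^T\delta=b+U^T\delta.$$
We call $\theta$ *near* if it has this form with $|\vartheta|\le1/\log n$, and *far* otherwise.

The statistic $\widehat C(\beta_0+\delta)$ has the symmetric kernel
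$$\Phi_\delta(O,O')=\tfrac12(W-W')\,\mathrm{sgn}\{Z-Z'+(U-U')^T\delta\}.$$
Put $g(O,\delta)=\mathrm E'\Phi_\delta(O,O')$. Integrating over $Z'$ given $U'$ yields
$$\nabla g(O,\delta)=\mathrm E'[\{W-Q(t)\}f(t|U')(U-U')],\qquad t=Z+(U-U')^T\delta. \tag{5.2}$$
By (C3), for $1\le j\le3$ and $2s_n$-sparse $v_1,\dots,v_j\in\Theta$,
$$|\nabla^jg(O,\delta)[v_1,\dots,v_j]|\le K(1+|W|)\prod_{l\le j}(|v_l|+|U^Tv_l|). \tag{5.3}$$
For the value, $\mathcal R(\theta_0+\vartheta)=-\mathrm E\int_{-\lambda_\vartheta}^0Q(z)f(z|U)\,dz$. In both cases Taylor's formula gives, for $2s_n$-sparse $\delta$,
$$\mathcal R(\theta_0+\vartheta)=\tfrac12\|\vartheta\|_*^2+O(|\vartheta|^3), \tag{5.4}$$
where $\|\vartheta\|_*^2$ equals $Q'(0)\mathrm E\{f(0|U)\lambda_\vartheta^2\}$ for the value and $2\mathrm E\{Q'(Z)f(Z)\mathrm{Var}(\lambda_\vartheta\mid Z)\}$ for the concordance.

With (C4) and the boundedness of $\mathcal R$, this shows that $\|\vartheta\|_*\asymp|\vartheta|$ on each $\Theta_{S\cup T}$ with $|T|\le s_n$, and that $\mathcal R\asymp d^2$ on the candidates. Let $P_H$ be the projection onto $\Theta_H$ for the inner product of $\|\cdot\|_*$.

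Under (C6) we identify $\vartheta$ with $\lambda_\vartheta$, noting that $\mathrm E\lambda_\vartheta^2\asymp|\vartheta|^2$. The vector $\xi=U^{S^c}-\Gamma U^S$ is independent of $(Z,U^S)$. So every element of $\Theta$ is uniquely $L+N$, with $L\in\Theta_S$ and $N\in\mathcal N=\{v^T\xi\}$, and
$$\|L+N\|_*^2=\|L\|_*^2+h\,\mathrm EN^2. \tag{5.5}$$
In particular $h\asymp1$, and $\|\vartheta\|_*\asymp|\vartheta|$ on all of $\Theta$. Also $\gamma\asymp1$, because $N_j$ has a bounded fourth moment.

### 5.2. Truncation and far rules

Put $\bar W=W\mathbb I(|W|\le\log^2n)$. Every fixed moment of $W-\bar W$ decays faster than any power of $n$. We work on the event that all $W_i=\bar W_i$ and that $|X_i^Tv|\le\sqrt n|v|$ for all $i$ and all $2s_n$-sparse $v$. It has high probability, since $\max_{i,j}|X_i^j|^2=O_p\{\log(np)\}$.

For each model, the truncated summands and kernels form a VC-subgraph class of index $O(s_n)$, bounded by $\ell$. The expected uniform deviation of $\widehat F$ on that model is therefore at most $\ell(s_n/n)^{1/2}$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). For $\widehat C$, this uses Hoeffding's representation as an average of i.i.d. means. The bounded differences inequality and a union bound give, with high probability,
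$$\sup_{\|\beta\|_0\le s_n}|\widehat F-F|\le\ell(s_n\log p/n)^{1/2}.$$
Far rules have regret at least $1/(K\log^2n)$. Thus, uniformly over far candidates,
$$n\widehat F(\theta)-n\widehat F(\theta_0)=-\{1+o_p(1)\}n\mathcal R(\theta). \tag{5.6}$$

### 5.3. Three lemmas

For the value, put
$$\psi_\vartheta=\bar W\{\mathbb I(Z+\lambda_\vartheta>0)-\mathbb I(Z>0)\},\qquad\nu(\vartheta)=\sum_i\{\psi_\vartheta(O_i)-\mathrm E\psi_\vartheta\}.$$
Then $n\widehat V(\theta_0+\vartheta)-n\widehat V(\theta_0)=\nu(\vartheta)-n\mathcal R(\theta_0+\vartheta)+o(1)$ uniformly. The first lemma is a localization bound of the kind used by Kim and Pollard (1990) and Massart and Nédélec (2006).

**LEMMA 5.1.** *Fix $\epsilon>0$ and $a_1<1$. Let $\vartheta_0\in\Theta$, and let $\mathcal L\subseteq\Theta$ be a subspace on which $\mathrm E\lambda_\vartheta^2\le K|\vartheta|^2$. Suppose that $1\vee\dim\mathcal L\le x\le n^{a_1}$. For large $n$, with probability at least $1-Ke^{-x}$,*
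$$|\nu(\vartheta_0+\vartheta)-\nu(\vartheta_0)|\le\epsilon n|\vartheta|^2+K\epsilon^{-1/3}n^{1/3}x^{2/3}\quad\text{for all }\vartheta\in\mathcal L.$$

For the concordance, put $\alpha=2\{W-Q(Z)\}f(Z)$, so that $\mathrm E\alpha^2=\sigma^2$. By (5.2),
$$2\delta^T\nabla g(O,0)=\alpha\{U^T\delta-\mathrm E(U^T\delta\mid Z)\}.$$
Let $J(\delta)$ be the sum of this centered variable over the sample. Put $q(\delta)=J(\delta)-\frac n2\|\delta\|_*^2$, and let $\delta^\circ$ maximize $q$ on $\Theta_S$. Taking second moments shows that $n|\delta^\circ|^2=O_p(s)$.

The next lemma uses the Hoeffding decomposition, as in Sherman (1993). Expanding around $\delta^\circ$ instead of zero is what allows $s$ to be much larger than $\log p$.

**LEMMA 5.2.** *There is $\epsilon_n\to0$ such that, with high probability, for all $T\subseteq S^c$ with $k=|T|\le s_n$ and all $\delta\in\Theta_{S\cup T}$ with $|\delta|\le1/\log n$,*
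$$|n\widehat C(\beta_0+\delta)-n\widehat C(\beta_0+\delta^\circ)-q(\delta)+q(\delta^\circ)|\le\epsilon_n\{n|\delta-\delta^\circ|^2+(k+1)u_C\}.$$

The last lemma combines the second moment method with concentration, a device due to Frieze (1990).

**LEMMA 5.3.** *Let $\zeta_j$ be between $p/4$ and $p$ centered functions of $O$, with $\mathrm E\zeta_j^2\to1$ uniformly, $|\zeta_j|\le b_n$ and $b_n^2\log p=o(n)$. Suppose that for each $\epsilon>0$, the number of $l$ with $\mathrm E\zeta_j\zeta_l>\epsilon$ is bounded uniformly in $j$ and $n$. Then*
$$\max_j\sum_i\zeta_j(O_i)\ge\{1-o_p(1)\}(2n\log p)^{1/2}.$$

## 6. Discussion

### 6.1. Augmented weights

The proofs use $W$ only through $\mathrm E(W\mid X)=Q(Z)$ and the stated conditions. They also apply when a fixed function of $X$ is subtracted from $Y$, and (3.2) then measures the benefit of doing so. We have not treated estimated propensity scores.

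### 6.2. Scope of the thresholds

The negative results concern exhaustive search. A particular path may avoid the offending models and tolerate other penalties. Our conclusions are limits, without the explicit error probabilities given by SSL. We have not determined the minimal penalties outside the ranges of $s$ in Theorem 3.2; there, Theorem 3.1 is only a sufficient condition.

## 7. Proofs of Theorems 3.1–3.3

### 7.1. Reduction to bounds on the gain

For a candidate $\theta$, let $T=\mathrm{supp}(\beta)\setminus S$, $k=|T|$ and $m=|S\setminus\mathrm{supp}(\beta)|$. We shall prove that, for some constant $c_1>0$ and with high probability,
$$G(\theta)\le(k+m)\kappa^\dagger-c_1mn\beta_{\min}^2\quad\text{whenever }k+m\ge1. \tag{7.1}$$
Here $\kappa^\dagger=Ku$ in general. Under the conditions of Theorem 3.2 we may take $\kappa^\dagger=(1+\eta)\kappa^*$ for any fixed $\eta>0$, with $c_1$ depending on $\eta$. Under those conditions we shall also prove
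$$\max_{\|\beta\|_0\le s+1}G(\theta)\ge\{1-o_p(1)\}\kappa^*. \tag{7.2}$$
Neither statement requires an assumption on $\beta_{\min}$.

If $c_1n\beta_{\min}^2\ge2\kappa_n$, then (7.1) and (C5) give
$$\mathrm{IC}(\theta)-\mathrm{IC}(\check\theta)\le G(\theta)-G(\check\theta)-(k-m)\kappa_n\le-(k+m)(\kappa_n-\kappa^\dagger)+o_p(\kappa_n).$$
This proves Theorem 3.1 and Theorem 3.2(i), while (7.2) proves Theorem 3.2(ii).

We always have $G(\theta)\le n\widehat F(\theta)-n\widehat F(\theta_0)$ and $d^2(\theta)\ge m\beta_{\min}^2/K$. So (5.6) and (C4) prove (7.1) for far rules, and only near rules remain.

We also need a local bound. Fix $k_0$ and $M$, and let $H\supseteq S$ be nonrandom with $|H\setminus S|$ bounded. Put $k_H=|T\setminus H|$. The bound is
$$G(\theta_0+\vartheta)\le k_H\kappa^*-\tfrac n2\|P_H\vartheta\|_*^2+o_p(\kappa^*), \tag{7.3}$$
uniformly over $k\le k_0$ and $n|\vartheta|^2\le M\kappa^*$. We prove it under (C6), for the value when $s=o(\log p)$ and for the concordance when $s$ is bounded.

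### 7.2. The value criterion

**Step 1: the order of the gain.** Apply Lemma 5.1 to each $\Theta_{S\cup T}$ with $x_k=s+3k\log p+\sqrt{\log p}$. Since $\sum_kp^ke^{-x_k}\to0$, for any fixed $\eta>0$ we have, with high probability and for all $T$,
$$|\nu(\vartheta)|\le\eta n|\vartheta|^2+K\eta^{-1/3}n^{1/3}x_k^{2/3},\qquad\vartheta\in\Theta_{S\cup T}. \tag{7.4}$$
Therefore, for near rules,
$$G(\theta_0+\vartheta)\le K(k+1)^{2/3}u_V-n|\vartheta|^2/K. \tag{7.5}$$
As $|\vartheta|^2\ge m\beta_{\min}^2$, this proves (7.1) with $\kappa^\dagger=Ku_V$.

If $s=o(\log p)$, then (7.4) with $k=0$ and (5.6) give $G(\theta_0)=o_p(u_V)$, and also (3.1). For the rest of this subsection assume $s=o(\log p)$ and (C6). Put $r=(\kappa_V^*/n)^{1/2}\asymp(\log p/n)^{1/3}$.

**Step 2: removing the common fluctuation.** For $N\in\mathcal N$ define
$$\phi_N(y)=\mathbb I(y+N>0)-\mathrm E'\mathbb I(y+N'>0),\qquad\chi_N=\int\phi_N^2(y)\,dy.$$
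Then $\chi_N\le|N|+\mathrm E|N|$, $\chi_{tN}=t\chi_N$ for $t>0$, and $\mathrm E\chi_N=\frac12\mathrm E|N-N'|$. For $\lambda\in\Theta$,
$$\psi_{\lambda+N}=\zeta+\mathrm E'\psi_{\lambda+N'},\qquad\zeta=\bar W\phi_N(Z+\lambda), \tag{7.6}$$
where $N'$ acts only as a shift of the intercept.

Put $\mu_0=\mu(0|U)$. We integrate over $Z$ given $U$, using $|\mu(z|U)-\mu_0|\le\Xi|z|$ and $|\phi_N(y)|\le\mathrm E'\mathbb I(|y|\le|N|\vee|N'|)$. If $\lambda$ and $N$ have $L_2$ norms $O(r)$, this gives
$$\mathrm E\zeta^2=\mathrm E(\mu_0\chi_N)+O(r^2). \tag{7.7}$$

**Step 3: exceptional directions.** Fix $\eta\in(0,1)$. In Steps 3 and 4, $K$ may depend on $k_0$ and $M$ but not on $\eta$. Call $N\in\mathcal N$ *exceptional* if $\mathrm EN^2=1$ and $|\mathrm{Cov}(\mu_0,\chi_N)|>\eta$. By Bessel's inequality, a family of independent exceptional variables has at most $K/\eta^2$ members.

If $\xi$ is Gaussian, take the span of a maximal such family. If $\xi$ has i.i.d. coordinates, take a maximal family of exceptional variables with disjoint supports of size at most $k_0$, and take the span of all coordinates that they use. In either case, add $\Theta_H$ and call the resulting space $\mathcal L$. Its dimension is $s+O(1)$.

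Let $T\subseteq H^c$ have size $j\le k_0$, and let $\vartheta\in\Theta_{H\cup T}$. Write $\vartheta=\lambda+N$, where $\lambda$ is its projection onto $\mathcal L$, and put $t^2=\mathrm EN^2$. By (5.5), $N\in\mathcal N$ and
$$\|\vartheta\|_*^2\ge\|P_H\vartheta\|_*^2+h_Vt^2. \tag{7.8}$$
If $t>0$, then $j\ge1$, and $N/t$ is not exceptional by maximality. In the Gaussian case $\mathrm E\chi_N=\gamma t$. In the i.i.d. case $N$ involves at most $j$ coordinates, so the triangle inequality gives $\mathrm E\chi_N\le\gamma j^{1/2}t$. In both cases,
$$\mathrm E(\mu_0\chi_N)\le(\omega\gamma j^{1/2}+\eta)t. \tag{7.9}$$

**Step 4: proof of (7.3).** For each $T$ as in Step 3, take an $\eta r$-net of the ball of radius $M^{1/2}r$ in $\Theta_{H\cup T}$. It has $p^{o(1)}$ points, because $s=o(\log p)$. Decompose each net point by (7.6).

Apply Bernstein's inequality with exponent $(j+\eta)\log p$, using (7.7), (7.9) and $\ell\log p=o(\kappa_V^*)$. With high probability, at all net points,
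$$\sum_i\{\zeta(O_i)-\mathrm E\zeta\}\le(2n\omega\gamma j^{3/2}t\log p)^{1/2}+K\sqrt\eta\,\kappa_V^*.$$
The space $\mathcal L$ contains the intercept shifts. Lemma 5.1 on $\mathcal L$, with $\epsilon=\eta$ and $x=s+\sqrt{\log p}$, thus gives $|\mathrm E'\nu(\lambda+N')|\le K\eta\kappa_V^*$ at all net points at once.

To leave the nets, apply Lemma 5.1 at each net point with $\epsilon=\eta^{-3/2}$ and $x=(k_0+1)\log p$. Within distance $\eta r$, the process $\nu$ changes by at most $K\sqrt\eta\,\kappa_V^*$. The quadratic terms change by at most $K\eta\kappa_V^*$. Finally, elementary calculus gives
$$\sup_{t\ge0}\{(2n\omega\gamma j^{3/2}t\log p)^{1/2}-nh_Vt^2/2\}=j\kappa_V^*. \tag{7.10}$$
Together with (5.4) and (7.8), these bounds prove (7.3) with error $K\sqrt\eta\,\kappa_V^*$. Since $\eta$ is arbitrary, (7.3) follows.

**Step 5: the sharp form of (7.1).** Choose $k_0$ so that the first term in (7.5) is at most $k\kappa_V^*$ for $k>k_0$. Then choose $M$ so that (7.5) is at most $-n|\vartheta|^2/(2K)$ when $k\le k_0$ and $n|\vartheta|^2>M\kappa_V^*$. In the remaining case, (7.3) with $H=S$ gives
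$$G\le k\kappa_V^*+o_p(\kappa_V^*)\le(k+m)(1+\eta)\kappa_V^*-\eta n|\vartheta|^2/(2M).$$
This proves (7.1) with $\kappa^\dagger=(1+\eta)\kappa_V^*$.

**Step 6: proof of (7.2).** The variables $N_j$ have a common law. For any $\varphi$ with $\mathrm E\varphi(N_j)=0$,
$$\mathrm E\Big\{\sum_lv^l\varphi(N_l)\Big\}^2\le K|v|^2\,\mathrm E\varphi^2(N_j). \tag{7.11}$$
This is clear in the i.i.d. case. In the Gaussian case, expand $\varphi$ in Hermite polynomials. The term of degree $l$ has covariance matrix proportional to the $l$th entrywise power of the correlation matrix of $\xi$. By Schur's inequality, that power has norm no larger than the correlation matrix itself, which gives (7.11).

Let $t\asymp r$ attain (7.10) for $j=1$, and put $\zeta_j=\bar W\phi_{tN_j}(Z)$. We have $\mathrm E\zeta_j=O(t)$. As in (7.7),
$$\mathrm{Cov}(\zeta_j,\zeta_l)=t\langle\mu_0\phi_{N_j},\phi_{N_l}\rangle+O(t^2),$$
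with the inner product of $L_2(\Pr\otimes\,dy)$. Apply (7.11) for each $y$, integrate, and use duality. Apply it also to $\chi_{N_j}-\gamma$. This yields
$$\sum_l\langle\mu_0\phi_{N_j},\phi_{N_l}\rangle^2\le K\mathrm E(\mu_0^2\chi_{N_j})\le K,\qquad\sum_j\mathrm{Cov}^2(\mu_0,\chi_{N_j})\le K.$$
After discarding $O(\log p)$ indices, $\mathrm{Var}(\zeta_j)=\omega\gamma t\{1+o(1)\}$ uniformly. Lemma 5.3 applies to $(\zeta_j-\mathrm E\zeta_j)/(\omega\gamma t)^{1/2}$, since $\ell\log p=o(nr)$.

Lemma 5.1 gives $\mathrm E'\nu(tN_j')=o_p(\kappa_V^*)$, and this term does not depend on $j$. Hence, by (7.6),
$$\max_j\nu(tN_j)\ge\{1-o_p(1)\}(2n\omega\gamma t\log p)^{1/2}.$$
The perturbation $tN_j$ lies in $\Theta_{S\cup\{j\}}$ and has regret $\{1+o(1)\}h_Vt^2/2$. Now (7.10) and $G(\theta_0)=o_p(\kappa_V^*)$ prove (7.2).

### 7.3. The concordance criterion

**Step 1: the score.** A centered variable with variance at most $v\le K$ and $\psi_1$ norm at most $\ell$ has log moment generating function at most $vy^2/2+K\ell^3|y|^3$ for $|y|\le1/(K\ell)$. For $1\le x\le Kn^{a_0}$, Chernoff's bound therefore shows that a sum of $n$ copies has absolute value at most
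$$\{2nx(v+1/\log n)\}^{1/2} \tag{7.12}$$
with probability at least $1-2e^{-x}$. By (5.3), this applies to $J(\delta)$ for bounded $\delta$, after truncation of $W$.

For a subspace $\mathcal L$, put
$$\Lambda(\mathcal L)=\max_{\mathcal L}q=\sup\{J^2(\delta)/(2n):\delta\in\mathcal L,\ \|\delta\|_*\le1\}.$$
The space $\mathcal L_T=(I-P_S)\Theta_{S\cup T}$ has dimension $k$. Its unit sphere has an $\eta$-net of size at most $(3/\eta)^k$, which determines the norm of a linear functional up to the factor $1-\eta$. Applying (7.12) on these nets with $x=(1+\eta)k\log p$ gives, with high probability,
$$\Lambda(\mathcal L_T)\le Kk\log p\quad\text{for all }T. \tag{7.13}$$

Under (C6), $\mathcal L_T\subseteq\mathcal N$, and $J(N)$ is the sample sum of $\alpha N$. Let $\tilde\xi=\mathrm{Cov}(\xi)^{-1/2}\xi$, which has independent coordinates with bounded fourth moments. Put $\Omega=\mathrm E\{(\alpha^2-\sigma^2)\tilde\xi\tilde\xi^T\}$. Its Frobenius norm satisfies
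$$\|\Omega\|_F^2=\mathrm{Cov}(\alpha^2,\tilde\xi^T\Omega\tilde\xi)\le K\|\Omega\|_F,\quad\text{so }\|\Omega\|_F\le K. \tag{7.14}$$
The eigenvectors whose eigenvalues exceed $\log^{-1/4}p$ in absolute value thus determine a subspace of $\mathcal N$ of dimension $O(\sqrt{\log p})$. By Markov's inequality, $J$ has norm $o_p(\sqrt{n\log p})$ on this subspace. On its orthogonal complement, $\mathrm E\alpha^2N^2\le\{\sigma^2+o(1)\}\mathrm EN^2$.

Apply (7.12) to the projections of the net points onto that complement. Since $\|N\|_*^2=h_C\mathrm EN^2$ and $\eta$ is arbitrary,
$$\Lambda(\mathcal L_T)\le\{1+o_p(1)\}k\kappa_C^*\quad\text{uniformly in }T. \tag{7.15}$$
The same proof covers any nonrandom family $\mathcal L_T\subseteq\mathcal N$ with $\dim\mathcal L_T\le|T|$.

**Step 2: proof of (7.1).** Put $\Delta=\delta-\delta^\circ$. By the definition of $\delta^\circ$,
$$q(\delta)-q(\delta^\circ)=J(\Delta-P_S\Delta)-\tfrac n2\|\Delta\|_*^2\le\frac{\Lambda(\mathcal L_T)}{1-\eta}-\frac{\eta n}2\|\Delta\|_*^2. \tag{7.16}$$
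Each coordinate of $\delta^\circ$ equals $J(v)/n$ for a bounded nonrandom $v\in\Theta_S$. By (7.12), with high probability all these coordinates are at most $K(\log p/n)^{1/2}$ in absolute value. Since $\delta^j=-\beta_0^j$ for each missing variable,
$$n|\Delta|^2\ge m(n\beta_{\min}^2/2-K\log p).$$
Lemma 5.2 now gives
$$G(\beta_0+\delta)\le\frac{\Lambda(\mathcal L_T)}{1-\eta}+K\eta m\log p+\epsilon_n(k+1)u_C-\frac{\eta mn\beta_{\min}^2}K.$$
The two forms of (7.1) follow from (7.13) and (7.15), because $u_C=O(\log p)$ in Theorem 3.2.

Taking $k=0$ in Lemma 5.2 and (7.16), and using (5.6), we also obtain
$$G(\beta_0+\delta^\circ)=o_p(u_C). \tag{7.17}$$
With $n|\delta^\circ|^2=O_p(s)$, the same bounds give (3.1).

**Step 3: proof of (7.2).** By (7.14), the matrix $(\mathrm E\alpha^2N_jN_l)$ is $\sigma^2$ times the correlation matrix of $\xi$, plus a matrix of bounded Frobenius norm. Its rows therefore have bounded Euclidean norms. Apart from $O(\log p)$ of them, its diagonal entries are $\sigma^2+o(1)$.

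Truncate $\alpha N_j$ to the event $\{|W|\le\log^2n,\ |N_j|\le\log n\}$. This changes each covariance by $o(1)$. By (7.12), it changes the centered sums by $o_p(\sqrt{n\log p})$ uniformly in $j$. Lemma 5.3 then gives
$$\max_j\Lambda(\mathcal L_{\{j\}})=\max_j\frac{J^2(N_j)}{2nh_C}\ge\{1-o_p(1)\}\kappa_C^*.$$
Let $\Delta$ maximize $q$ on the best of these lines. Then $n|\Delta|^2=O_p(\log p)$ and $q(\delta^\circ+\Delta)-q(\delta^\circ)=q(\Delta)$. Lemma 5.2 and (7.17) prove (7.2).

**Step 4: proof of (7.3).** For bounded $s$ and $k$, Lemma 5.2 and (7.17) give, uniformly over near rules,
$$G(\beta_0+\delta)=q(\delta)+o_p(n|\delta|^2+\log p). \tag{7.18}$$
Write $q(\delta)=q(P_H\delta)+q(\delta-P_H\delta)$. When $n|\delta|^2\le M\kappa_C^*$, the first term is $-\frac n2\|P_H\delta\|_*^2+O_p(\sqrt{\log p})$, because $\Theta_H$ has bounded dimension. The second is at most $\{1+o_p(1)\}k_H\kappa_C^*$, by (7.15) for the spaces $(I-P_H)\Theta_{H\cup T}$ with $T\subseteq H^c$. This proves (7.3) and completes the proofs of Theorems 3.1 and 3.2. ∎

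### 7.4. Underfitted models: proof of Theorem 3.3

We have $\bar\kappa\asymp n\beta_{\min}^2$ because $\mathcal R\asymp d^2$; for the upper bound, delete the smallest nonzero coefficient of $\beta_0$.

We first record two consequences of the preceding bounds. For fixed $\eta$ and $k_0$, with high probability,
$$G(\theta)\le-(1-\eta)n\mathcal R(\theta)+K_{\eta,k_0}\kappa^*\quad\text{for all }\theta\text{ with }k\le k_0. \tag{7.19}$$
For any nonrandom sequence $\theta$ with $\|\beta\|_0\le s$,
$$G(\theta)=-n\mathcal R(\theta)+o_p\{n\mathcal R(\theta)+\kappa^*\}. \tag{7.20}$$
For far rules, both follow from (5.6) and $G(\theta_0)=o_p(\kappa^*)$. For near rules and the value, they follow from (7.4) and $\mathrm{Var}\,\nu(\vartheta)\le Kn|\vartheta|$. For near rules and the concordance, they follow from (7.18), (7.13) and $\mathrm{Var}\,J(\delta)\le Kn|\delta|^2$.

**The second inclusion.** Penalties below $(1-\epsilon)\kappa^*$ are excluded by (7.2). Choose a nonrandom $\theta$ with $j=s-\|\beta\|_0\ge1$ and $n\mathcal R(\theta)\le(1+\epsilon/2)j\bar\kappa$. By (7.20), with high probability $G(\theta)+j\kappa>0$ for all $\kappa\ge\max\{(1-\epsilon)\kappa^*,(1+\epsilon)\bar\kappa\}$. For those penalties, $\theta$ beats every vector with support $S$.

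**The first inclusion.** Let $(1+\epsilon)\kappa^*\le\kappa\le(1-\epsilon)\bar\kappa$. We must show that $G(\theta)<(k-m)\kappa$ whenever $k+m\ge1$, on an event that does not depend on $\kappa$. By (7.1) with $\eta=\epsilon/2$, this holds if $m=0$, or if $k\ge k_0$ for a large constant $k_0$.

Suppose that $m\ge1$ and $k<k_0$. We claim that deleting some number $j\ge0$ of spurious variables from $\theta$ gives a vector $\theta_1$ with
$$G(\theta)\le j\kappa^*-(1-\epsilon/2)n\mathcal R(\theta_1). \tag{7.21}$$
This suffices, since $\mathcal R(\theta_1)>0$ and the definition of $\bar\kappa$ gives $(1-\epsilon)n\mathcal R(\theta_1)\ge(m-k+j)\kappa$.

If $n\mathcal R(\theta)$ exceeds a large multiple of $\kappa^*$, then (7.19) proves (7.21) with $j=0$. Otherwise we may take $\theta=\theta_0+\vartheta$ with $n|\vartheta|^2\le M\kappa^*$. Let $\mathbf e_i$ be the $i$th coordinate vector of the slope. Fix $\eta>0$ and define
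$$H_0=S,\qquad H_{l+1}=H_l\cup\{i:\|P_{H_l}\Pi\mathbf e_i\|_*>\eta\}.$$
The map $P_{H_l}\Pi$ has bounded norm and rank at most $|H_l|$. Its Hilbert–Schmidt norm therefore shows that $|H_{l+1}|\le(1+K/\eta^2)|H_l|$. Hence (7.3) holds for $H_0,\dots,H_{k_0}$ simultaneously.

Since $|T|<k_0$, some layer $H_{l+1}\setminus H_l$ with $l<k_0$ misses $T$. Put $H=H_l$, and obtain $\theta_1$ by deleting the $j=k_H$ variables in $T\setminus H$. The vector
$$\vartheta_1=\vartheta-\sum_{i\in T\setminus H}\delta^i\,\Pi\mathbf e_i$$
lies in $\Theta_H$, and $\|P_H\vartheta-\vartheta_1\|_*\le\eta k_0|\vartheta|$. By (5.1) and (5.4), $\mathcal R(\theta_1)=\{1+o(1)\}\|\vartheta_1\|_*^2/2$. Thus (7.3) gives
$$G(\theta)\le j\kappa^*-n\mathcal R(\theta_1)+K\eta\kappa^*,$$
with $K$ independent of $\eta$. As $\theta_1$ misses a true variable, $n\mathcal R(\theta_1)\ge\bar\kappa/K\ge\kappa^*/K$. A small enough $\eta$ gives (7.21). ∎

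## 8. Proofs of the lemmas

### 8.1. Proof of Lemma 5.1

By (C3), if $\vartheta-\tilde\vartheta\in\mathcal L$ then
$$\mathrm E(\psi_\vartheta-\psi_{\tilde\vartheta})^2\le\mathrm E\{\Xi|\lambda_\vartheta-\lambda_{\tilde\vartheta}|\}\le K|\vartheta-\tilde\vartheta|.$$
Fix $r\in[1/n,2n]$. In the ball of radius $r$ around $\vartheta_0$ in $\vartheta_0+\mathcal L$, take nets of mesh $2^{-l}r$, stopping when the mesh is at most $n^{-2}$. There are $O(\log n)$ levels, and level $l$ has at most $e^{Kx(l+1)}$ points. By Bernstein's inequality, outside probability $Ke^{-x}$, the increments along every chain sum to at most
$$K\sum_l[\{nr2^{-l}x(l+1)\}^{1/2}+\ell x(l+1)]\le K\sqrt{nrx}+\ell x.$$

Let $\lambda^*=\sup\{|\lambda_\vartheta|:\vartheta\in\mathcal L,|\vartheta|\le1\}$, so that $\mathrm E\lambda^*\le K\sqrt x$. Within $n^{-2}$ of a point $\vartheta$ of the last net, an observation can change treatment only if $|Z+\lambda_\vartheta|\le n^{-2}\lambda^*$. This has probability at most $K/n$. Outside probability $e^{-x}$, each such net point has at most $\ell x$ of these observations. Hence the bound $K\sqrt{nrx}+\ell x$ holds on the whole ball.

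Put $r_0=\epsilon^{-2/3}(x/n)^{1/3}$, and apply this bound with radius $2^jr_0$ and exponent $x+j$, for $j\ge0$. Since $\ell x=o(\sqrt{nr_0x})$, we obtain for $|\vartheta|\le n$
$$|\nu(\vartheta_0+\vartheta)-\nu(\vartheta_0)|\le K\sqrt{nr_0x}\,(1+|\vartheta|/r_0)\le\epsilon n|\vartheta|^2+K\epsilon^{-1/3}n^{1/3}x^{2/3}.$$
For $|\vartheta|>n$ the assertion follows from $|\nu|\le n\ell$. ∎

### 8.2. Proof of Lemma 5.2

Write
$$n\widehat C(\beta_0+\delta)=\widetilde C(\delta)+D(\delta),\qquad\widetilde C(\delta)=2\sum_ig(O_i,\delta)-nC(\beta_0+\delta).$$
Then $(n-1)D(\delta)$ is the sum over $i\ne j$ of the canonical (completely degenerate) projection of $\Phi_\delta$. On the event of Section 5.2, replacing $W$ by $\bar W$ changes $D$ by $O(n^{-5})$ uniformly. We make this replacement in Step 1.

Fix $T$ and put $x=10(s+k)\log n+k\log p$. Take an $n^{-3}$-net of the unit ball of $\Theta_{S\cup T}$, with at most $(3n^3)^{s+k}$ points. Each event below concerns at most two net points and fails with probability at most $Ke^{-x}$. These probabilities sum to $o(1)$ over all net points and all $T$.

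**Step 1: the degenerate part on the net.** We use Theorem 3.3 of Giné, Latała and Zinn (2000), with the decoupling theorem of de la Peña and Montgomery-Smith (1995). For a bounded symmetric canonical kernel $\Psi$, with probability at least $1-Ke^{-x}$,
$$\Big|\sum_{i\ne j}\Psi(O_i,O_j)\Big|\le K\Big[n\|\Psi\|_2\sqrt x+n\|\Psi\|_{\rm op}x+\{n\sup_o\mathrm E\Psi^2(o,O)\}^{1/2}x^{3/2}+\|\Psi\|_\infty x^2\Big],$$
where $\|\Psi\|_{\rm op}$ is the norm of the integral operator on $L_2$. Suppose that $\|\Psi\|_\infty\le\ell$ and $\sup_o\mathrm E|\Psi(o,O)|\le\ell r$. Schur's test gives $\|\Psi\|_{\rm op}\le\ell r$, so the right side divided by $n-1$ is at most
$$\ell(\sqrt{rx}+rx+x^2/n). \tag{8.1}$$

Let $\delta,\tilde\delta$ be net points at distance $r>0$. Put $I_i=Z_i+U_i^T\delta$ and $e_i=|U_i^T(\tilde\delta-\delta)|$. The kernel $\Phi_{\tilde\delta}-\Phi_\delta$ is bounded by $\ell\,\mathbb I(|I_i-I_j|\le e_i+e_j)$, and $I_i$ has density at most $K$. Split this kernel as $\Psi_1+\Psi_2$, where $\Psi_1$ is its restriction to $\{e_i\vee e_j\le r\log n\}$. The canonical projection of $\Psi_1$ satisfies the two bounds above, so it contributes at most (8.1).

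For $\Psi_2$, call $i$ *large* if $e_i>r\log n$. Sub-Gaussianity gives $\mathrm E\exp\{(e_i/r)\mathbb I(i\text{ large})\}\le1+1/n$. Outside probability $e^{-x}$ we therefore have $\sum_{i\text{ large}}e_i\le r(x+1)$, and there are at most $x+1$ large indices. Also, outside probability $e^{-x}$,
$$\#\{j:I_j\in[y,y+t]\}\le K(nt+x)\quad\text{for all }y\in\mathbb R,\ t\ge0. \tag{8.2}$$
To see this, divide the line into $n$ cells of probability $1/n$ and apply Bernstein's inequality to the at most $n^2$ unions of consecutive cells.

In a pair contributing to $\Psi_2$, the index $i$ with the larger $e_i$ is large, and $|I_i-I_j|\le2e_i$. Hence
$$\frac1{n-1}\sum_{i\ne j}|\Psi_2(O_i,O_j)|\le\frac\ell n\sum_{i\text{ large}}(ne_i+x)\le\ell(rx+x^2/n).$$
The terms subtracted in the canonical projection obey the same bound, since $\mathrm E'|\Psi_2(O_i,O')|\le\ell e_i\mathbb I(i\text{ large})+n^{-5}$ and $\mathrm E|\Psi_2|\le n^{-5}$. So $|D(\tilde\delta)-D(\delta)|$ is at most (8.1).

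**Step 2: leaving the net.** Moving a net point $\delta$ by at most $n^{-3}$ can reorder a pair only if $|I_i-I_j|\le2n^{-5/2}$. The number of $i$ having such a partner $j<i$ is stochastically dominated by a $\mathrm{Binomial}(n,Kn^{-3/2})$ variable. It is at most $Kx$ outside probability $e^{-x}$. By (8.2), each such $i$ has at most $Kx$ partners.

Thus $n\widehat C$ changes by at most $\ell x^2/n$, while (5.3) shows that $\widetilde C$ changes by at most $\ell/n$. Consequently (8.1) bounds the increment of $D$ between any two points of the unit ball at distance $r$.

**Step 3: the smooth part.** Put $\rho=\widetilde C-q$. Then
$$\nabla\rho(\delta)=2\sum_i\{\nabla g(O_i,\delta)-\nabla g(O_i,0)-\nabla C(\beta_0+\delta)\}+n\{\nabla C(\beta_0+\delta)-\nabla^2C(\beta_0)\delta\}.$$
By (5.3), for $|v|\le1$ the variable $v^T\{\nabla g(O,\delta)-\nabla g(O,0)\}\mathbb I(|W|\le\log^2n)$ has $\psi_1$ norm at most $\ell|\delta|$. Apply Bernstein's inequality at all pairs $(\delta,v)$ of net points. On the event of Section 5.2, each summand is $\ell n$-Lipschitz in $(\delta,v)$, so leaving the net costs $o(1)$. On the unit ball of $\Theta_{S\cup T}$, the gradient within that space therefore satisfies
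$$|\nabla\rho(\delta)|\le\ell|\delta|\sqrt{nx}+Kn|\delta|^2+1.$$
With high probability $n|\delta^\circ|^2\le s\log n\le x$. Put $r=|\delta-\delta^\circ|$ and integrate along the segment from $\delta^\circ$ to $\delta$. For $|\delta|\le1/\log n$,
$$|\rho(\delta)-\rho(\delta^\circ)|\le(\ell\sqrt{x/n}+Kr)nr^2+\ell rx=o(1)\,nr^2+\ell rx.$$

**Step 4: conclusion.** Add (8.1) and use Young's inequality. The total error is at most
$$o(1)\,nr^2+\ell\{(x^2/n)^{1/3}+x^2/n\}.$$
By (C2), $x^2/n\le\ell\{s^2+(k\log p)^2\}/n\le\ell n^{a_0-1}(k+1)u_C$. The last term is therefore $o\{(k+1)u_C\}$, uniformly in $k$. ∎

### 8.3. Proof of Lemma 5.3

Let $S_j=\sum_i\zeta_j(O_i)$ and $M=\max_jS_j$. Fix $z\in(0,1)$ and put $y=z(2n\log p)^{1/2}$.

Kolmogorov's lower bound (Ledoux and Talagrand (1991), Lemma 8.1) gives $\Pr(S_j>y)\ge\exp[-\{1+o(1)\}y^2/(2n)]$ when $y/\sqrt n\to\infty$ and $b_ny/n\to0$. With Bernstein's inequality, $\Pr(S_j>y)=p^{-z^2+o(1)}$ uniformly in $j$. If $\mathrm E\zeta_j\zeta_l\le\epsilon$, Bernstein's inequality for $S_j+S_l$ gives
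$$\Pr(S_j>y,\ S_l>y)\le p^{-2z^2/(1+\epsilon)+o(1)}.$$
The second moment inequality for $\#\{j:S_j>y\}$ now yields $\Pr(M>y)\ge p^{-2\epsilon+o(1)}$.

Talagrand's inequality, in the form of Klein and Rio (2005), states that
$$\Pr(|M-\mathrm EM|\ge t)\le2\exp\{-t^2/(2v+3b_nt)\},\qquad v=n\max_j\mathrm E\zeta_j^2+2b_n\mathrm EM.$$
Bernstein's inequality gives $\mathrm EM=O(\sqrt{n\log p})$, so $v\sim n$. For $t=\eta(2n\log p)^{1/2}$ the bound is $p^{-\eta^2+o(1)}$. Choosing $2\epsilon<\eta^2$ forces $\mathrm EM\ge y-t$ for large $n$. Hence $M\ge y-2t$ with high probability. Let $z\uparrow1$ and $\eta\downarrow0$. ∎

## References

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95** 759–771.

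Chen, L.-Y. and Lee, S. (2021). Binary classification with covariate selection through $\ell_0$-penalised empirical risk minimisation. *Econom. J.* **24** 103–120.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* **23** 806–816.

Fan, C., Lu, W., Song, R. and Zhou, Y. (2017). Concordance-assisted learning for estimating optimal individualized treatment regimes. *J. R. Stat. Soc. Ser. B* **79** 1565–1582.

Fan, J. and Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* **17**. arXiv:1512.01617.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* **214** 379–412.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22** 1947–1975.

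Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81** 171–175.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

Mbakop, E. and Tabord-Meehan, M. (2021). Model selection for treatment choice: Penalized welfare maximization. *Econometrica* **89** 825–848.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* **49** 3324–3357.

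Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. Ser. B* **65** 331–366.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* **39** 1180–1210.

Sardy, S., van Cutsem, M. and van de Geer, S. (2026). The pivotal information criterion. arXiv:2603.04172.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61** 123–137.

Shi, C., Song, R. and Lu, W. (2021). Concordance and value information criteria for optimal treatment decision. *Ann. Statist.* **49** 49–75.

Tang, B., Zhu, J., Zhu, J., Wang, X. and Zhang, H. (2023). A consistent and scalable algorithm for best subset selection in single index models. arXiv:2309.06230.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics* **68** 1010–1018.
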